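\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Largest Linear Classes of Separable Games\\ with Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed finite action sets, the games that are separable with respect to a forward directed hypergraph (FDH-graph) form a vector space. We ask how large a subspace can be if all its games have a pure Nash equilibrium. Games are taken up to strategic equivalence, and the subspace is required to be closed under adding arbitrary costs to the players' own actions. First, we determine the maximal dimension for every FDH-graph: it is attained by the games that are separable on an acyclic sub-FDH-graph. Potential games attain it exactly when the FDH-graph is undirected, up to redundant hyperlinks. Then, for undirected FDH-graphs, we classify all subspaces of maximal dimension. They are described by hierarchies of weighted potential games, in which the actions of the leading players select the ranking and the weights of the others. In particular, all their games have the finite improvement property. This can fail in a subspace with just one dimension less.
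\end{abstract}

\section{Introduction}

In many strategic settings each player interacts separately with a few groups of other players. Graphical games \cite{KLS} record who affects whom. The separable games of Arditti, Como, and Fagnani \cite{ACF} also record the groups, by means of a forward directed hypergraph (FDH-graph). It is shown in \cite{ACF} that every game has a minimal FDH-graph, and that the minimal FDH-graph of a potential game is undirected.

Modelers and designers of such systems seldom work with a single game. Utilities are typically sums of interaction terms with unspecified coefficients, and one wants a pure Nash equilibrium to exist whatever the coefficients are. Two mechanisms are commonly used for this purpose. One is a potential function \cite{MS}, which makes influences reciprocal. The other is an acyclic pattern of influences, which lets the players choose one after another. Each yields a linear space of games with pure equilibria. It is natural to wonder whether some other mechanism leaves more coefficients free on a given FDH-graph.

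We study this question for linear spaces of finite games that are closed under strategic equivalence and under adding to each utility a function of the player's own action. We call such a space a \emph{class}, and we call it \emph{solvable} if all its games have a pure equilibrium. Closure under own-action costs expresses that the guarantee should rest on the interactions, whatever the private tastes of the players. Without it, one could obtain a space of small codimension by just prescribing an equilibrium.

Our first main result, Theorem~\ref{thm:dim}, states that for every FDH-graph $\mc F$ the largest dimension of a solvable class of $\mc F$-separable games is attained by the games that are separable on an acyclic sub-FDH-graph of $\mc F$. This gives an explicit formula, and it shows that potential games are optimal exactly when $\mc F$ is undirected, up to redundant hyperlinks. The difficulty is that a solvable class need not resemble either standard mechanism: its influences may be cyclic and vary with the strategy profile, and its games may have improvement cycles. The proof uses a parity identity to extract a random acyclic graph from the class, and bounds the dimension by an average over these graphs.

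Our second main result, Theorem~\ref{thm:class}, lists all solvable classes of maximal dimension when $\mc F$ is undirected. In each of them, a block of players plays a weighted potential game and ignores the others. The actions of this block determine the next block and its weights, and so on. An explicit condition on $\mc F$ says which of these hierarchies occur. If the class contains a game that needs the whole of $\mc F$, then it is a class of weighted potential games with fixed weights (Corollary~\ref{cor:weighted}). Thus, at maximal dimension, the symmetry found in \cite{ACF} and the existence of pure equilibria force a weighted potential.

We are not aware of earlier work on this extremal problem for games, even without separability constraints. The dimension of the space of potential games is computed in \cite{MS,CMOP}. The role of cycles in the existence of pure equilibria is studied in \cite{JS} for general graphical games and in \cite{Neary} for games of substitutes. The closest results in spirit are those of Chen, Roughgarden, and Valiant \cite{CRV} and of Gopalakrishnan, Marden, and Wierman \cite{GMW}. They show that the cost sharing rules guaranteeing pure equilibria for all resource sets and action sets are generalized weighted Shapley values, which are given by a fixed ordered partition with weights \cite{KS}. Here the action sets are fixed, there are no resources or sharing rules, and partitions that depend on the profile do arise.

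The closest mathematical precedent comes from quantum information. Lebl, Shakeel, and Wallach \cite[Theorems 6--8]{LSW} prove that certain edge colorings of the $n$-cube have at most $2^n-1$ colors, and they describe the extremal ones. This can be read as the special case of our problem with two actions, no separability constraint, and each player's incentive an arbitrary function of the color of an edge. Our theorems cover arbitrary linear relations among the utilities, which is what brings in potential games, as well as all finite action sets and hypergraph constraints. The question is also an analogue of Gerstenhaber's problem on linear spaces of nilpotent matrices \cite{Ger}.

Section~\ref{sec:background} collects notation and first examples. Section~\ref{sec:dim} proves the dimension formula. Section~\ref{sec:hier} constructs the hierarchical classes, and Section~\ref{sec:structure} proves that on undirected FDH-graphs there are no other classes of maximal dimension. Section~\ref{sec:conclusion} concludes.

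\section{Technical background}\label{sec:background}

\subsection{Graph-theoretic preliminaries}

We use the terminology of \cite{ACF}. Let $\mc V=\{1,\dots,n\}$. An \emph{FDH-graph} $\mc F=(\mc V,\mc D)$ has hyperlinks $(i,J)$, with tail $i\in\mc V$ and nonempty head set $J\subseteq\mc V\setminus\{i\}$. We put
\[
\Delta_i=\{\emptyset\}\cup\{J:\ J\subseteq K\text{ for some }(i,K)\in\mc D\}.
\]
We write $\mc F'\preceq\mc F$, and call $\mc F'$ a sub-FDH-graph of $\mc F$, if $J\in\Delta_i$ for every hyperlink $(i,J)$ of $\mc F'$. Keeping only the maximal head sets of each tail gives the simple FDH-graph $\overline{\mc F}$. The directed graph $\mc G^{\mc F}$ has a link $(i,j)$ whenever $\{j\}\in\Delta_i$. We call $\mc F$ \emph{acyclic} if $\mc G^{\mc F}$ has no directed cycle, cycles of length two included.

The FDH-graph $\mc F^{\leftrightarrow}$ consists of all $(i,J)$ such that $\{i\}\cup J=\{h\}\cup K$ for some $(h,K)\in\mc D$. We call $\mc F$ \emph{undirected} if $\mc F=\mc F^{\leftrightarrow}$. In that case the sets $\{i\}\cup J$ with $J\in\Delta_i$ are called \emph{faces}. Singletons are faces, and so are nonempty subsets of faces. A face $S$ satisfies $S\setminus\{i\}\in\Delta_i$ for every $i\in S$.

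\subsection{Game-theoretic preliminaries}

Player $i$ has a finite action set $\mc A_i$ with at least two elements. We put $\mc X=\prod_i\mc A_i$ and, for $S\subseteq\mc V$,
\[
\mc X_S=\prod_{i\in S}\mc A_i,\qquad q(S)=\prod_{i\in S}(|\mc A_i|-1).
\]
A game is a vector $u=(u_i)_{i\in\mc V}$ of functions $u_i:\mc X\to\R$. It is \emph{$\mc F$-separable} if
\begin{equation}\label{eq:sep}
u_i(x)=h_i(x_i)+\sum_{(i,J)\in\mc D}u_i^J(x_i,x_J)+n_i(x_{-i}),\qquad i\in\mc V.
\end{equation}
These games form a vector space $\mc U_{\mc F}$. The term $h_i$, not displayed in \cite{ACF}, matters only for players who are the tail of no hyperlink. The \emph{minimal FDH-graph} of $u$ is the $\preceq$-least simple FDH-graph on which $u$ is separable.

A game is \emph{decoupled} if $u_i(x)=h_i(x_i)+n_i(x_{-i})$ for all $i$, and \emph{non-strategic} if $u_i(x)=n_i(x_{-i})$ for all $i$. Two games are \emph{strategically equivalent} if they differ by a non-strategic game. For a space $\mc C$ containing the non-strategic games, $\dim\mc C$ always denotes its dimension modulo them.

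Given positive weights $w_i$, we call $u$ a \emph{$w$-potential game} if it is strategically equivalent to $(w_i\phi)_{i\in\mc V}$ for some $\phi:\mc X\to\R$. Potential games correspond to $w\equiv1$. By an \emph{equilibrium} we always mean a pure Nash equilibrium. A game has the \emph{finite improvement property} if every sequence of strictly profitable unilateral deviations is finite. Such a game has an equilibrium.

A \emph{box} is a set $Q=\prod_iQ_i$ with $\emptyset\ne Q_i\subseteq\mc A_i$. Player $i$ is \emph{active} in $Q$ if $|Q_i|\ge2$. Games can be restricted to boxes, and the notions above apply to the restrictions.

\subsection{Mixed differences}

For $x,y\in\mc X$ let $S(x,y)=\{i:x_i\ne y_i\}$ and $[x,y]=\prod_i\{x_i,y_i\}$. For $f:\mc X\to\R$ define
\[
\delta f(x,y)=\sum_{T\subseteq S(x,y)}(-1)^{|T|}f(y_T,x_{-T}).
\]
For a game $u$, we write $\delta u(x,y)$ for the vector $(\delta u_i(x,y))_{i\in S(x,y)}$. If $S(x,y)=\{i,j\}$, we call $[x,y]$ an \emph{$\{i,j\}$-square}. Up to sign, $\delta u(x,y)$ then depends only on the square.

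\begin{lemma}\label{lem:coord}
Fix $b\in\mc X$. The numbers $\delta u_i(x,b)$, with $x\in\mc X$ and $i\in S(x,b)$, are linear coordinates on the space of games modulo strategic equivalence. A game is $\mc F$-separable if and only if these coordinates vanish whenever $S(x,b)\setminus\{i\}\notin\Delta_i$. Consequently,
\[
\dim\mc U_{\mc F}=\sum_{i\in\mc V}\sum_{J\in\Delta_i}q(J\cup\{i\}).
\]
\end{lemma}

\begin{proof}
M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(z)=\sum_{x\in\mc X}\delta f(x,b)\,\one[z_{S(x,b)}=x_{S(x,b)}].
\end{equation}
The $|\mc X|$ indicators in \eqref{eq:mobius} therefore form a basis of $\R^{\mc X}$. Moreover, $\delta f(x,b)=0$ if $f$ is independent of some coordinate in $S(x,b)$. Hence the functions of $z_R$ are spanned by the indicators with $S(x,b)\subseteq R$. Apply this to the terms of \eqref{eq:sep}, and note that exactly $q(S)$ profiles $x$ have $S(x,b)=S$.
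\end{proof}

\subsection{Solvable classes}

\begin{definition}
A \emph{class} is a linear space of games that contains all decoupled games. It is \emph{solvable} if each of its games has an equilibrium.
\end{definition}

\begin{lemma}\label{lem:box}
The restriction of a solvable class to a box is a solvable class.
\end{lemma}

\begin{proof}
Every decoupled game on the box $Q$ extends to one on $\mc X$, so the restriction is a class. Given $u$ in the original class, subtract from each $u_i$ a large constant when $x_i\notin Q_i$. The new game is in the class. Its equilibria lie in $Q$ and are equilibria of the restriction of $u$.
\end{proof}

\begin{example}[The standard classes]
For fixed $w$, the $\mc F$-separable $w$-potential games form a solvable class, since a maximizer of $\phi$ is an equilibrium. If $\mc F$ is acyclic, then $\mc U_{\mc F}$ is solvable: order the players so that heads precede tails, and let them choose best responses in this order.
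\end{example}

\begin{example}[A solvable class with improvement cycles]\label{ex:cyclic}
Take three players with actions $\{0,1\}$, and put $\omega_i(x)=(1-x_{i+1})x_{i+2}$, with indices modulo $3$. These functions are known from the study of processes without causal order \cite{BW}; see also the six-color cube in \cite{LSW}. The games
\[
u_i(x)=x_i\bigl(c_i+d_i\,\omega_i(x)\bigr)+n_i(x_{-i}),\qquad c_i,d_i\in\R,
\]
form a class of dimension $6$. At every profile, at most one $\omega_i$ equals $1$. Choose $x$ so that each $x_i$ maximizes $c_ix_i$. If all $\omega_i(x)$ vanish, then $x$ is an equilibrium. If $\omega_i(x)=1$, let player $i$ move to a best response. Then $\omega_i$ stays equal to $1$, the other two stay equal to $0$, and we reach an equilibrium. So the class is solvable. Nevertheless, for $c_i=-1$ and $d_i=2$ there is the improvement cycle
\[
001\to101\to100\to110\to010\to011\to001.
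\]
\end{example}

\begin{remark}
Some richness assumption, such as containing the decoupled games, is needed for the results below. Fix $x^*$, and consider the games in which $u_i(\cdot,x^*_{-i})$ is constant for every $i$. They all have $x^*$ as an equilibrium. With two actions per player they form a space of dimension $n2^{n-1}-n$, whereas we shall see that solvable classes have dimension at most $2^n-1$.
\end{remark}

\section{The maximal dimension of a solvable class}\label{sec:dim}

In this section $\mc F$ is an arbitrary FDH-graph. We first reduce the problem to classes in which the utilities can be chosen independently of one another. We then attach acyclic graphs to such a class and use them to count dimensions.

\subsection{Product classes}

A \emph{product class} is a class of the form $\mc C_1\times\dots\times\mc C_n$, with $\mc C_i\subseteq\R^{\mc X}$. The reduction is a degeneration by rescaling, a device also used for spaces of nilpotent matrices \cite{DKK}.

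\begin{lemma}\label{lem:product}
For every solvable class $\mc C\subseteq\mc U_{\mc F}$ there is a solvable product class in $\mc U_{\mc F}$ of the same dimension.
\end{lemma}

\begin{proof}
Let $\mc C_i=\{u_i:\ u\in\mc C,\ u_1=\dots=u_{i-1}=0\}$. The product of these spaces contains the decoupled games and lies in $\mc U_{\mc F}$. The $\mc C_i$ are the successive quotients of a filtration of $\mc C$, so the product has the dimension of $\mc C$.

Given $v_i\in\mc C_i$ for all $i$, choose $u^{(i)}\in\mc C$ with $u^{(i)}_i=v_i$ and $u^{(i)}_j=0$ for $j<i$. For $t>0$, the game $\sum_it^iu^{(i)}$ has an equilibrium. This remains true after dividing the utility of each player $j$ by $t^j$. That utility becomes $\sum_{i\le j}t^{i-j}u_j^{(i)}$, which tends to $v_j$ as $t\to\infty$. The games having an equilibrium form a finite union of closed sets, so $v$ has an equilibrium.
\end{proof}

Let now $\mc C$ be a solvable product class. Call $x,\bar x\in\mc X$ \emph{opposite} if they differ in every coordinate. For such a pair, let $M_i(x,\bar x)$ be the space of the functions
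\[
g(z)=u_i(x_i,z_{-i})-u_i(\bar x_i,z_{-i}),\qquad z\in[x,\bar x],
\]
with $u_i\in\mc C_i$. The next lemma says that every group of players can change its joint action without changing the incentive of any member. The bijection in its proof is the outmap of a unique sink orientation \cite{SW}.

\begin{lemma}\label{lem:parity}
Let $x,\bar x$ be opposite, let $S\subseteq\mc V$ be nonempty, and let $g_i\in M_i(x,\bar x)$ for $i\in S$. Then there is $y\in[x,\bar x]$ such that $\emptyset\ne S(x,y)\subseteq S$ and $g_i(y)=g_i(x)$ for all $i\in S$.
\end{lemma}

\begin{proof}
Let $Q=[x,(\bar x_S,x_{-S})]$. Put $\eps_i(z)=1$ if $z_i=x_i$, and $\eps_i(z)=-1$ otherwise. For $i\in S$, let $u_i\in\mc C_i$ give rise to $g_i$, and let $\theta_i$ be a real number that is not a value of $g_i$.

For $s\in\{\pm1\}^S$, give player $i\in S$ the utility $s_i(u_i(z)-\theta_i\one[z_i=x_i])$, and give the other players utility zero. This game belongs to the product class. By Lemma~\ref{lem:box}, its restriction to $Q$ has an equilibrium $z$, which means that
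\[
\eps_i(z)\sgn(g_i(z)-\theta_i)=s_i,\qquad i\in S.
\]
The left-hand sides thus define a map from $Q$ onto $\{\pm1\}^S$. Both sets have $2^{|S|}$ elements, so the map is a bijection. Therefore
\begin{equation}\label{eq:parity}
\sum_{z\in Q}\prod_{i\in S}\eps_i(z)\sgn(g_i(z)-\theta_i)=\sum_{s\in\{\pm1\}^S}\prod_{i\in S}s_i=0.
\end{equation}
For small $\eta>0$, the numbers $g_i(x)\pm\eta$ are not values of $g_i$, and
\[
2\cdot\one[g_i(z)=g_i(x)]=\sgn(g_i(z)-g_i(x)+\eta)-\sgn(g_i(z)-g_i(x)-\eta).
\]
Expanding the product over $i$ and applying \eqref{eq:parity} to each term gives
\[
\sum_{z\in Q}\prod_{i\in S}\eps_i(z)\,\one[g_i(z)=g_i(x)]=0.
\]
The term $z=x$ equals $1$, so some other term is nonzero.
\end{proof}

Define a directed graph $\mc G(x,\bar x)$ on $\mc V$ as follows. For $i\ne j$, it has the link $(i,j)$ if some $g\in M_i(x,\bar x)$ satisfies
\begin{equation}\label{eq:link}
g(x)\ne0,\qquad g(y)=0\ \text{ for all }y\in[x,\bar x]\setminus\{x\}\text{ with }\min S(x,y)=j.
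\end{equation}

\begin{lemma}\label{lem:acyclic}
For every opposite pair, the graph $\mc G(x,\bar x)$ is acyclic.
\end{lemma}

\begin{proof}
Suppose that $S$ is the node set of a directed cycle. For $i\in S$, choose $g_i$ satisfying \eqref{eq:link} for the link of the cycle that leaves $i$. Take $y$ from Lemma~\ref{lem:parity} and let $j=\min S(x,y)\in S$. The predecessor $i$ of $j$ on the cycle has $g_i(y)=0\ne g_i(x)$, a contradiction.
\end{proof}

\subsection{The dimension formula}

For a linear order $\sigma$ on $\mc V$, let $P_i^\sigma$ be the set of players that precede $i$. Define
\begin{equation}\label{eq:alpha}
\alpha(\mc F)=\max_\sigma\ \sum_{i\in\mc V}\ \sum_{J\in\Delta_i,\ J\subseteq P_i^\sigma}q(J\cup\{i\}).
\end{equation}
Intersecting the head sets of each $i$ with $P_i^\sigma$, and discarding empty ones, gives an acyclic sub-FDH-graph of $\mc F$. Every acyclic sub-FDH-graph lies below one of these. By Lemma~\ref{lem:coord},
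\[
\alpha(\mc F)=\max\{\dim\mc U_{\mc F'}:\ \mc F'\preceq\mc F,\ \mc F'\text{ acyclic}\}.
\]

\begin{theorem}\label{thm:dim}
For every FDH-graph $\mc F$, the maximal dimension of a solvable class of $\mc F$-separable games is $\alpha(\mc F)$.
\end{theorem}

\begin{proof}
The value $\alpha(\mc F)$ is attained by a class $\mc U_{\mc F'}$ with $\mc F'$ acyclic. For the upper bound, Lemma~\ref{lem:product} allows us to consider a solvable product class $\mc C\subseteq\mc U_{\mc F}$.

For each $b\in\mc X$, order every $\mc A_j$ so that $b_j$ comes first. Order $\mc X$ lexicographically, comparing two profiles at the smallest index where they differ. Let $\mc C_i^b$ consist of the functions in $\mc C_i$ that vanish when $z_i=b_i$. It is a complement in $\mc C_i$ of the functions of $z_{-i}$. Call $x$ an \emph{$(i,b)$-pivot} if some $f\in\mc C_i^b$ is nonzero at $x$ and vanishes at all earlier profiles. By Gaussian elimination, the number of $(i,b)$-pivots equals the dimension of $\mc C_i^b$. Summing over $i$ and $b$, we get
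\begin{equation}\label{eq:count}
|\mc X|\dim\mc C=\#\{(i,b,x):\ x\text{ is an }(i,b)\text{-pivot}\}.
\end{equation}

Let $x$ be an $(i,b)$-pivot, with corresponding function $f$. Then $x_i\ne b_i$. Put $J=S(x,b)\setminus\{i\}$. We make two observations.
\begin{enumerate}
\item[(a)] We have $J\in\Delta_i$. Indeed, all other profiles of $[x,b]$ precede $x$. So $\delta f(x,b)=f(x)\ne0$, and Lemma~\ref{lem:coord} applies.
\item[(b)] If $\bar x$ is opposite to $x$ and $b\in[x,\bar x]$, then $(i,j)$ is a link of $\mc G(x,\bar x)$ for every $j\in J$. Indeed, $\bar x_i=b_i$, so $g(z)=f(x_i,z_{-i})$ belongs to $M_i(x,\bar x)$, and $g(x)\ne0$. Let $y\in[x,\bar x]$ have $\min S(x,y)=j$. The profile $(x_i,y_{-i})$ agrees with $x$ before coordinate $j$ and has the entry $\bar x_j=b_j$ there. It therefore precedes $x$, and $g(y)=0$.
\end{enumerate}

Now draw $(x,\bar x)$ uniformly among the opposite pairs. For $S\subseteq\mc V$ put $b^S=(\bar x_S,x_{-S})$. The pair $(x,b^S)$ is uniform among the $|\mc X|\,q(S)$ pairs $(x,b)$ with $S(x,b)=S$. Let $N_i$ be the out-neighborhood of $i$ in $\mc G(x,\bar x)$. Using \eqref{eq:count} and (a), and then (b), we obtain
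\begin{align*}
\dim\mc C&=\sum_i\sum_{J\in\Delta_i}q(J\cup\{i\})\ \mathbb P\bigl(x\text{ is an }(i,b^{J\cup\{i\}})\text{-pivot}\bigr)\\
&\le\mathbb E\Bigl[\sum_i\ \sum_{J\in\Delta_i,\ J\subseteq N_i}q(J\cup\{i\})\Bigr].
\end{align*}
By Lemma~\ref{lem:acyclic}, for every outcome there is an order $\sigma$ with $N_i\subseteq P_i^\sigma$ for all $i$. The quantity in brackets is therefore at most $\alpha(\mc F)$.
\end{proof}

\begin{definition}
A solvable class $\mc C\subseteq\mc U_{\mc F}$ is \emph{extremal} for $\mc F$ if $\dim\mc C=\alpha(\mc F)$.
\end{definition}

\begin{corollary}\label{cor:potential}
The class of $\mc F$-separable potential games is extremal if and only if $\mc F^{\leftrightarrow}\preceq\mc F$. If $\mc F$ is undirected, then
\begin{equation}\label{eq:faces}
\alpha(\mc F)=\sum_{S\text{ face}}q(S).
\end{equation}
\end{corollary}

\begin{proof}
Say that $i\in S$ \emph{carries} $S$ if $S\setminus\{i\}\in\Delta_i$. By Lemma~\ref{lem:coord}, a game is potential exactly when $\delta u_i(x,b)$ is the same for all $i\in S(x,b)$, for every $x$. So the dimension of the $\mc F$-separable potential games is the sum of $q(S)$ over the nonempty sets carried by all their members. The sum in \eqref{eq:alpha} runs instead over the sets carried by their $\sigma$-last member. The two sums agree for every $\sigma$ exactly when each set carried by one member is carried by all. This is the condition $\mc F^{\leftrightarrow}\preceq\mc F$. For undirected $\mc F$ these sets are the faces.
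\end{proof}

\subsection{Examples}

\begin{example}[Pairwise-separable games]
Let every player have two actions, and let all head sets be singletons. Then $\alpha(\mc F)-n$ is the largest number of links in an acyclic subgraph of $\mc G^{\mc F}$. Computing the maximal dimension is therefore NP-hard \cite{Karp}.
\end{example}

\begin{example}[Two FDH-graphs on the ring]
Place $n\ge4$ players with two actions on a ring. For the hyperlinks $(i,\{i-1\})$ and $(i,\{i+1\})$, the maximal dimension is $2n$, and potential games attain it. Now take the hyperlinks $(i,\{i-1,i+1\})$ of the best-shot game \cite[Section 5]{ACF}. The graph $\mc G^{\mc F}$ and the potential games are the same as before. A player preceded by $e$ neighbors contributes $2^e$ to \eqref{eq:alpha}. In any order, equally many players have $e=0$ and $e=2$, and the largest possible value of this number is $\lfloor n/2\rfloor$. Hence $\alpha(\mc F)=\lfloor5n/2\rfloor$. The answer thus depends on the FDH-graph, and the graph alone does not determine it.
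\end{example}

\section{Hierarchical potential games}\label{sec:hier}

From now on $\mc F$ is undirected. In this section we construct a family of extremal classes that includes both standard mechanisms.

\begin{definition}
A \emph{hierarchy} $\mc T$ on $\mc V$ consists of a nonempty block $B\subseteq\mc V$, positive weights $(w_i)_{i\in B}$, and, if $B\ne\mc V$, a hierarchy $\mc T(x_B)$ on $\mc V\setminus B$ for every $x_B\in\mc X_B$. The space $\mc P(\mc T)$ consists of the games $u$ such that:
\begin{enumerate}
\item[(i)] for some $\phi:\mc X_B\to\R$ and all $i\in B$, the function $u_i(x)-w_i\phi(x_B)$ does not depend on $x_i$;
\item[(ii)] if $B\ne\mc V$, then for every $x_B$ the game induced on the remaining players belongs to $\mc P(\mc T(x_B))$.
\end{enumerate}
\end{definition}

Following the hierarchy along a profile $x$ gives an ordered partition $B_1(x),B_2(x),\dots$ of $\mc V$ and weights $w_i(x)$. For a nonempty set $S$, let $B_m(x)$ be the last block that meets $S$, and put $E^S(x)=B_1(x)\cup\dots\cup B_{m-1}(x)$. Let $\lambda^S(x)$ be the probability vector that is proportional to $w_i(x)$ on $S\cap B_m(x)$ and is zero elsewhere. For fixed $x$, these are the shares that a weight system of Kalai and Samet \cite{KS} assigns in a unanimity game. By construction,
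\begin{equation}\label{eq:early}
\lambda^S(z)=\lambda^S(x)\quad\text{whenever $z$ agrees with $x$ on }E^S(x).
\end{equation}

\begin{definition}
A hierarchy is \emph{compatible} with $\mc F$ if $\lambda^S(x)$ does not depend on $x_k$ whenever $S$ is a face and $S\cup\{k\}$ is not.
\end{definition}

A hierarchy whose blocks and weights do not depend on the profile is compatible with every undirected $\mc F$.

Given a probability vector $\lambda$ supported in $S$, the \emph{bonus game} $\beta(S,x,\lambda)$ has utilities $u_i(z)=\lambda_i\one[z_S=x_S]$.

\begin{lemma}\label{lem:hier}
Let $\mc T$ be a hierarchy.
\begin{enumerate}
\item[(i)] $\mc P(\mc T)$ is a class, and all its games have the finite improvement property.
\item[(ii)] If $u\in\mc P(\mc T)$ and $S(x,y)=\{i,j\}$, then $\delta u(x,y)$ is a multiple of $\lambda^{\{i,j\}}(x)$.
\item[(iii)] If $\lambda^S(z)=\lambda$ for all $z$ with $z_S=x_S$, then $\beta(S,x,\lambda)\in\mc P(\mc T)$.
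\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of players. Let $B$ be the first block.

(i) Linearity is clear. For a decoupled game, take $\phi=\sum_{i\in B}h_i/w_i$. Along an improvement sequence, moves by players in $B$ strictly increase $\phi(x_B)$, and other moves leave it unchanged. So $x_B$ is eventually constant, and induction applies.

(ii) If $i,j\in B$, then $\delta u(x,y)$ is a multiple of $(w_i,w_j)$. If $i\in B$ and $j\notin B$, then $\delta u_i(x,y)=0$, and $\lambda^{\{i,j\}}(x)$ is concentrated on $j$. If $i,j\notin B$, pass to $\mc T(x_B)$.

(iii) If $S\subseteq B$, take $\phi(z_B)=\one[z_S=x_S]/\sum_{i\in S}w_i$; all induced games are zero. Otherwise $\lambda$ vanishes on $B$, and we take $\phi=0$. For each $z_B$, the induced game is then either zero or a bonus game on $S\setminus B$ that satisfies the hypothesis for $\mc T(z_B)$.
\end{proof}

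For $b\in\mc X$, let $\Gamma_b$ be the set of profiles $x\ne b$ such that $S(x,b)$ is a face. By \eqref{eq:faces}, $|\Gamma_b|=\alpha(\mc F)$. We partially order $\Gamma_b$ by writing $x\le z$ if $x\in[z,b]$.

\begin{proposition}\label{prop:suff}
If $\mc F$ is undirected and $\mc T$ is compatible with $\mc F$, then $\mc P(\mc T)\cap\mc U_{\mc F}$ is extremal.
\end{proposition}

\begin{proof}
The intersection is a solvable class, so it suffices to find $|\Gamma_b|$ games in it that are independent modulo strategic equivalence. Let $x\in\Gamma_b$, $S=S(x,b)$, and $\lambda=\lambda^S(x)$. Choose a face $R$ that is maximal subject to $S\subseteq R\subseteq S\cup E^S(x)$. Then $\lambda^R(x)=\lambda$ and $E^R(x)=E^S(x)$.

By maximality and compatibility, $\lambda^R$ does not depend on the coordinates in $E^R(x)\setminus R$. Given $z$ with $z_R=x_R$, we may thus reset these coordinates to their values in $x$ without changing $\lambda^R(z)$. By \eqref{eq:early}, $\lambda^R(z)=\lambda$. Lemma~\ref{lem:hier}(iii) now gives $u^x:=\beta(R,x,\lambda)\in\mc P(\mc T)$. This game is $\mc F$-separable because $R$ is a face.

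Since $\lambda$ is supported in $S$, we have $u_i^x(z)=0$ whenever $z_i=b_i$. A non-strategic linear combination of the games $u^x$ is therefore identically zero. Finally, $u^x(x)\ne0$, and for $z\in\Gamma_b$ we have $u^x(z)=0$ unless $x\le z$. So these games are linearly independent.
\end{proof}

\begin{example}
Let player $1$ form the first block, and let her action decide which of players $2$ and $3$ forms the second. This hierarchy is compatible with the FDH-graph in which $\{1,2,3\}$ is a face. It is not compatible with the pairwise triangle, since $\lambda^{\{2,3\}}$ depends on $x_1$.
\end{example}

\section{On the structure of extremal classes}\label{sec:structure}

We now prove the converse of Proposition~\ref{prop:suff}. In Lemmas \ref{lem:full}--\ref{lem:leaders}, $\mc C$ is an extremal class for the undirected FDH-graph $\mc F$. The plan is to read off from $\mc C$ how two neighbors share their interaction, and then to locate a first block.

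\subsection{Local shares}

We start with an observation valid for every solvable class. If $S(x,y)=\{i,j\}$, then
\begin{equation}\label{eq:sign}
\delta u_i(x,y)\,\delta u_j(x,y)\ge0,\qquad u\in\mc C.
\end{equation}
To see this, code the actions on the square by $\eps_i,\eps_j\in\{\pm1\}$, with $x$ coded by $(1,1)$. Up to a decoupled game, player $h\in\{i,j\}$ has utility $\frac14\delta u_h(x,y)\eps_i\eps_j$ there. Opposite signs would give a game of matching pennies, contrary to Lemma~\ref{lem:box}.

We shall combine \eqref{eq:sign} with the following fact. If no vector of a subspace $W\subseteq\R^S$ has both a positive and a negative entry, then the sum of the entries is injective on $W$. Hence $W$ is zero or is spanned by a probability vector.

\begin{lemma}\label{lem:full}
Let $Q$ be a box.
\begin{enumerate}
\item[(i)] For $b\in Q$, the restriction of $\mc C$ to $Q$ has dimension $|\Gamma_b\cap Q|$.
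\item[(ii)] Let $S$ be maximal among the faces consisting of active players of $Q$, and let $x\in Q$. Then the restriction of $\mc C$ to $Q$ contains $\beta(S,x,\lambda)$ for some probability vector $\lambda$ on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\alpha(\mc F)$, and enumerate $\Gamma_b$ as $x^1,\dots,x^\alpha$ consistently with its partial order. Let
\[
\mc C^t=\{u\in\mc C:\ \delta u(x^s,b)=0\text{ for all }s<t\}.
\]
Then $\mc C^1=\mc C$, and $\mc C^{\alpha+1}$ consists of the non-strategic games by Lemma~\ref{lem:coord}.

Let $u\in\mc C^t$. By \eqref{eq:mobius}, its restriction to $[x^t,b]$ is strategically equivalent to the game that pays each active player $i$ the amount $\delta u_i(x^t,b)$ at $x^t$, and zero elsewhere. Applying \eqref{eq:sign} to the squares through $x^t$ in this box, we see that $\delta u(x^t,b)$ has no entries of opposite signs. So the image of $\mc C^t$ under $u\mapsto\delta u(x^t,b)$ is zero or is spanned by a probability vector. The kernel of this map is $\mc C^{t+1}$. Since $\dim\mc C=\alpha$, all $\alpha$ images are one-dimensional.

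For $b\in Q$, the set $\Gamma_b\cap Q$ is downward closed, so we can enumerate it first, as $x^1,\dots,x^r$. The restriction of $u\in\mc C$ to $Q$ is non-strategic exactly when $u\in\mc C^{r+1}$. This proves (i).

For (ii), choose $b\in Q$ with $S(x,b)=S$. Then $x$ is maximal in $\Gamma_b\cap Q$, and we can arrange that $x^r=x$. Choose $u\in\mc C^r$ for which $\lambda=\delta u(x,b)$ is a probability vector. By \eqref{eq:mobius} and separability, the restriction of $u$ to $Q$ is strategically equivalent to $\beta(S,x,\lambda)$.
\end{proof}

\begin{lemma}\label{lem:shares}
For every two-element face $\{i,j\}$ and every $x\in\mc X$, there is a unique probability vector $(a_{ij}(x),a_{ji}(x))$ such that
\[
\{(\delta u_i(x,y),\delta u_j(x,y)):\ u\in\mc C\}=\R\cdot(a_{ij}(x),a_{ji}(x))
\]
for all $y$ with $S(x,y)=\{i,j\}$. This vector does not depend on $x_i$ or $x_j$.
\end{lemma}

\begin{proof}
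By \eqref{eq:sign}, the left-hand side has dimension at most one. Apply Lemma~\ref{lem:full}(ii) to the box obtained from $x$ by letting $i$ and $j$ use all their actions. The resulting bonus game has $\delta u(x,y)=\lambda$ for all the profiles $y$ in question. This proves existence, and uniqueness is clear. The last statement holds because any two profiles of this box lie in a common square.
\end{proof}

We call $a_{ij}(x)$ the \emph{share} of $i$ in her interaction with $j$. The shares satisfy an analogue of Kolmogorov's cycle criterion for reversible Markov chains.

\begin{lemma}\label{lem:balance}
For every $x\in\mc X$ and every cycle $i_1,\dots,i_m,i_{m+1}=i_1$ of $\mc G^{\mc F}$ with $m\ge3$,
\[
\prod_{s=1}^ma_{i_si_{s+1}}(x)=\prod_{s=1}^ma_{i_{s+1}i_s}(x).
\]
\end{lemma}

\begin{proof}
Fix $x$ and take a shortest cycle violating the identity. Label its nodes $1,\dots,m$, modulo $m$, so that $\prod_sa_{s,s+1}>\prod_sa_{s+1,s}$. In particular, every $a_{s,s+1}$ is positive.

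Suppose that the cycle has a chord $\{h,k\}$. Let $F_1$ and $F_2$ be the products of the forward shares along the arcs from $h$ to $k$ and from $k$ to $h$. Let $F_1'$ and $F_2'$ be the corresponding backward products. Minimality gives $F_1a_{kh}=F_1'a_{hk}$ and $F_2a_{hk}=F_2'a_{kh}$. Since $F_1,F_2>0$ and $a_{hk}+a_{kh}=1$, both shares of the chord are positive. Multiplying the two equations gives $F_1F_2=F_1'F_2'$, a contradiction. So there is no chord.

Let $Q$ be a box containing $x$ in which players $1,\dots,m$ have two actions and the others are inactive. Suppose that $m=3$ and that $\{1,2,3\}$ is a face. Lemma~\ref{lem:full}(ii) gives a bonus game $\beta(\{1,2,3\},x,\lambda)$ on $Q$, and Lemma~\ref{lem:shares} gives
\[
\lambda_sa_{s+1,s}=\lambda_{s+1}a_{s,s+1},\qquad s=1,2,3.
\]
Thus $\lambda_s=0$ implies $\lambda_{s+1}=0$, so all $\lambda_s$ are positive. Multiplying the three equations again gives a contradiction.

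In the remaining case, the maximal faces of active players are the pairs $\{s,s+1\}$. Each pair has a bonus game at $x$, whose vector is $(a_{s,s+1},a_{s+1,s})$ by Lemma~\ref{lem:shares}. Code the actions in $Q$ by $\eps_s\in\{\pm1\}$, with $x_s$ coded by $1$. Taking linear combinations and removing decoupled terms, we see that for every $t\in\R^m$ the restriction of $\mc C$ contains the game
\[
u_s=\eps_s\,(t_sa_{s,s+1}\,\eps_{s+1}+t_{s-1}a_{s,s-1}\,\eps_{s-1}).
\]
The ratios $a_{s,s-1}/a_{s,s+1}$ have product less than $1$. We can therefore choose $r_s>a_{s,s-1}/a_{s,s+1}$ with $\prod_sr_s=1$. Choose nonzero $t_s$ with $|t_s|=r_s|t_{s-1}|$, exactly one of them negative. The first term of each $u_s$ then dominates the second. An equilibrium would satisfy $\eps_s\eps_{s+1}=\sgn t_s$ for all $s$, and the product of these equations reads $1=-1$. This contradicts Lemma~\ref{lem:box}.
\end{proof}

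The next lemma says that a player can alter the shares of two others only if her own share with each of them is zero.

\begin{lemma}\label{lem:control}
Let $\{i,j\}$ be a two-element face, let $x$ and $x'$ differ only in coordinate $k$, and suppose that $a_{ij}(x)\ne a_{ij}(x')$. Then $k\notin\{i,j\}$, the set $\{i,j,k\}$ is a face, and $a_{ik}(x)=a_{jk}(x)=1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:shares} gives $k\notin\{i,j\}$. Choose $y$ with $S(x,y)=\{i,j\}$, and put $y'=(x_k',y_{-k})$ and $Q=[x,y']$. For $h\in\{i,j\}$ and $u\in\mc C$,
\begin{equation}\label{eq:third}
\delta u_h(x,y')=\delta u_h(x,y)-\delta u_h(x',y').
\end{equation}
Since the shares at $x$ and $x'$ differ, \eqref{eq:third} is nonzero for some $h$ and $u$. By Lemma~\ref{lem:coord}, $\{i,j,k\}$ is a face.

At every $z\in Q$, Lemma~\ref{lem:balance} gives
\[
a_{ij}\cdot(a_{jk}a_{ki})=a_{ji}\cdot(a_{kj}a_{ik}).
\]
Switching $z_k$ between $x_k$ and $x_k'$ leaves both parentheses unchanged, and it replaces $(a_{ij},a_{ji})$ by a linearly independent vector. Both parentheses therefore vanish. As $a_{ik}+a_{ki}=a_{jk}+a_{kj}=1$, it follows that $a_{ik}(z)=a_{jk}(z)\in\{0,1\}$.

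On $Q$, the share $a_{ik}$ depends only on $z_j$, and $a_{jk}$ depends only on $z_i$. Their common value is thus constant on $Q$. Suppose that it is $0$. Then, for $h\in\{i,j\}$, the mixed difference of $u_h$ vanishes on both $\{h,k\}$-squares of $Q$. So $\delta u_h(x,y')=0$ for all $u\in\mc C$, which we have excluded. The common value is therefore $1$.
\end{proof}

\subsection{The classification}

Fix a profile $x^0$. Let $\mc G^0$ be the directed graph with a link $(i,j)$ whenever $\{i,j\}$ is a two-element face and $a_{ij}(x^0)>0$.

\begin{lemma}\label{lem:leaders}
Let $B$ be a strongly connected component of $\mc G^0$ with no outgoing link. There are positive weights $(w_i)_{i\in B}$ with the following property. For every $u\in\mc C$ there is $\phi:\mc X_B\to\R$ such that $u_i(x)-w_i\phi(x_B)$ does not depend on $x_i$, for all $i\in B$.
\end{lemma}

\begin{proof}
Every link within $B$ lies on a directed cycle. By Lemma~\ref{lem:balance}, its reverse is also a link. So both shares of every two-element face in $B$ are positive at $x^0$.

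We claim that the shares $a_{ij}$ with $i\in B$ do not depend on the profile. Suppose that they all have the same values at $x$ as at $x^0$, and that changing $x_k$ alters one of them, say $a_{ij}$. Lemma~\ref{lem:control} gives $a_{ik}(x^0)=a_{ik}(x)=1$. Then $k\in B$, because no link leaves $B$. But $a_{ki}(x^0)=0$, which contradicts the previous paragraph. The claim follows by changing one coordinate at a time.

By Lemma~\ref{lem:balance}, the ratios $a_{ij}/a_{ji}$ multiply to $1$ around every cycle in $B$. So there are positive weights with $a_{ij}/a_{ji}=w_i/w_j$ for all two-element faces in $B$. Let $u\in\mc C$, $i\in B$, and $j\ne i$. On every $\{i,j\}$-square,
\[
\delta u_i=0\quad\text{if }j\notin B,\qquad\qquad \delta u_i/w_i=\delta u_j/w_j\quad\text{if }j\in B.
\]
This follows from Lemma~\ref{lem:shares} when $\{i,j\}$ is a face, and from separability when it is not.

Every mixed difference involving $i$ and $j$ is a signed sum of differences on $\{i,j\}$-squares. Fix $b$, and let $i\in B\cap S(x,b)$. If $S(x,b)\not\subseteq B$, we get $\delta u_i(x,b)=0$. If $S(x,b)\subseteq B$, we get that $\delta u_i(x,b)/w_i$ does not depend on the choice of $i$. Define $\phi$ through \eqref{eq:mobius}, with these common values as coefficients and all other coefficients zero.
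\end{proof}

\begin{theorem}\label{thm:class}
Let $\mc F$ be an undirected FDH-graph. A class $\mc C$ is extremal for $\mc F$ if and only if $\mc C=\mc P(\mc T)\cap\mc U_{\mc F}$ for a hierarchy $\mc T$ compatible with $\mc F$. In particular, every game in such a class has the finite improvement property.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. Let $\mc C$ be extremal. We first show, by induction on $n$, that $\mc C\subseteq\mc P(\mc T)$ for some hierarchy $\mc T$.

Take $B$ and $w$ from Lemma~\ref{lem:leaders}. If $B=\mc V$, we are done. Otherwise, fix $x_B$ and consider the games induced by $\mc C$ on $\mc V\setminus B$. They are separable on the undirected FDH-graph whose faces are the faces of $\mc F$ contained in $\mc V\setminus B$. By Lemma~\ref{lem:box}, Lemma~\ref{lem:full}(i), and \eqref{eq:faces}, they form an extremal class for it. Induction provides a hierarchy $\mc T(x_B)$, and these hierarchies together with $B$ and $w$ define $\mc T$.

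The class $\mc P(\mc T)\cap\mc U_{\mc F}$ is solvable and contains $\mc C$. By Theorem~\ref{thm:dim}, it equals $\mc C$.

It remains to prove compatibility. Let $S$ be a face such that $S\cup\{k\}$ is not a face, and let $x,x'$ differ only in coordinate $k$. Let $Q$ be a box containing $x$ and $x'$ whose set of active players is $S\cup\{k\}$. By Lemma~\ref{lem:full}(ii), some game of $\mc C$ restricts on $Q$ to a bonus game $\beta(S,x,\lambda)$. Take $z\in\{x,x'\}$, and apply Lemma~\ref{lem:hier}(ii) to the squares of $Q$ through $z$. For distinct $i,j\in S$, the vector $(\lambda_i,\lambda_j)$ is a multiple of $\lambda^{\{i,j\}}(z)$. Hence $\lambda$ vanishes outside the last block at $z$ that meets $S$, and on the part of $S$ in that block it is proportional to the weights. Thus $\lambda=\lambda^S(z)$, and $\lambda^S(x)=\lambda^S(x')$.
\end{proof}

When every nonempty set is a face, all games are separable and all hierarchies are compatible. Since $\sum_{S\ne\emptyset}q(S)=|\mc X|-1$, we obtain the following statement about arbitrary finite games.

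\begin{corollary}
Every solvable class has dimension at most $|\mc X|-1$, the dimension of the class of potential games. Equality holds exactly for the classes $\mc P(\mc T)$.
\end{corollary}

The class of Example~\ref{ex:cyclic} has dimension $|\mc X|-2$ and contains a game with an improvement cycle. So it lies in no $\mc P(\mc T)$, and the dimension hypothesis cannot in general be lowered even by one.

Our last result singles out weighted potential games through their minimal FDH-graph. It can be seen as a converse to the symmetry statement of \cite[Theorem 2]{ACF}.

\begin{corollary}\label{cor:weighted}
Let $\mc C$ be extremal for an undirected FDH-graph $\mc F$. Then $\mc C$ contains a game with minimal FDH-graph $\overline{\mc F}$ if and only if, for some positive weights $w$, it is the class of all $\mc F$-separable $w$-potential games.
\end{corollary}

\begin{proof}
Suppose that $v\in\mc C$ has minimal FDH-graph $\overline{\mc F}$. Each connected component of $\mc G^{\mc F}$ contains a set $B$ as in Lemma~\ref{lem:leaders}. For $i\in B$, that lemma and Lemma~\ref{lem:coord} show that $v$ remains separable when the head sets of $i$ are intersected with $B$. By minimality, all neighbors of $i$ lie in $B$. So $B$ is the whole component. Adding the functions $\phi$ of the different components shows that every game of $\mc C$ is a $w$-potential game, with the same $w$. Theorem~\ref{thm:dim} then gives equality of the two classes.

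Conversely, choose $\phi$ whose coefficients in \eqref{eq:mobius} are $1$ on $\Gamma_b$ and $0$ elsewhere. By Lemma~\ref{lem:coord}, the game $(w_i\phi)_{i\in\mc V}$ has minimal FDH-graph $\overline{\mc F}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among linear spaces of finite $\mc F$-separable games that contain the decoupled games and guarantee pure equilibria, none has larger dimension than the best acyclic sub-FDH-graph provides. On undirected FDH-graphs, potential games reach this bound, and the spaces that reach it are exactly those given by compatible hierarchies.

Two problems remain open. The first is to classify the extremal classes of a general FDH-graph. Theorem~\ref{thm:dim} gives their dimension, but Theorem~\ref{thm:class} applies to them only when $\alpha(\mc F)=\alpha(\mc F^{\leftrightarrow})$. The second is to describe the solvable classes that are maximal under inclusion. Example~\ref{ex:cyclic} shows that not all of them come from hierarchies.

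\end{document}
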